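# Interpreting OLS Estimands When Overlap Fails: Smooth Outcomes, Polynomial Controls, and Groups That Only Touch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under ignorability, the coefficient on a binary treatment in an additive regression is a convex average of heterogeneous effects if the propensity score is nondegenerate and linear in the controls. I study this coefficient when both conditions may fail. Suppose that covariates are bounded, mean potential outcomes are Hölder with exponent above one half, and both groups are present in some box on which the covariate density is bounded below. Assignment is otherwise arbitrary and may be deterministic. I show that as the degree of polynomial controls grows along a set of density one, the difference between the OLS estimand and an explicit convex average of effects vanishes. The weights concentrate where the two groups meet, and a diagnostic that uses no outcome data selects suitable degrees. At the remaining degrees, OLS can have the wrong sign infinitely often. For a treated region of finite perimeter in a convex support with a bounded, continuous, positive density, the whole sequence converges, and I derive its limit.

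## I. Introduction

A researcher who doubts the functional form of a regression will often add powers and cross-products of the covariates. With outcome $y$, binary treatment $d$, and covariates $X$, she uses ordinary least squares (OLS) to estimate

$$
y=\tau_m d+P(X)+u, \tag{1}
$$

where $P$ is an unrestricted polynomial of degree at most $m$. The model is flexible in $X$, but it has only one treatment coefficient.

Słoczyński (2022) shows that such a coefficient combines the average effects on the treated (ATT) and untreated (ATU), with more weight on a group when it is smaller. He points out that his results do not require overlap and that the controls may be made as flexible as desired. His causal interpretation, however, requires mean potential outcomes to be linear in the fitted propensity score. The interpretation of Angrist (1998) and Aronow and Samii (2016) leaves outcomes unrestricted, but it weights effects by the conditional variance of treatment. If $X$ determines treatment, all of these weights are zero.

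What, then, does a flexible regression estimate without overlap? The question arises whenever treatment is set by an eligibility formula, an algorithm, or a border. The coefficient is then computed entirely from the error in a misspecified propensity score. By the results of Blandhol et al. (2022), no fixed specification is a convex average of effects for all outcome functions.

In this paper I show that a causal interpretation returns as the degree grows. I assume that covariates are bounded and that mean potential outcomes have Hölder smoothness above one half. I replace overlap with *contact*: both groups must be present in some box on which the covariate density is bounded below. Then, along a set of degrees of density one, $\tau_m$ is asymptotically a convex average of treatment effects. Its weights concentrate on the intersection of the supports of the two groups. The assignment rule may be any measurable function, and the researcher need not know it.

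Three further results describe the scope of this conclusion. First, for infinitely differentiable outcomes and covariate densities bounded below on finitely many convex pieces, the convex interpretation holds if and only if a constant effect is identified. Within this class, OLS fails to acquire such an interpretation only when every method fails. Second, the restriction to a set of density one is necessary. I construct an example in which every effect is positive and $\tau_m$ is below a negative constant for infinitely many $m$. Third, there are no exceptional degrees when the treated region has finite perimeter and the covariates have a bounded, continuous, positive density on a convex set. The limit is then an explicit weighted average of effects along the boundary of that region.

The main result rests on an inequality that holds at every degree and also in every sample in which the linear probability models involved do not fit perfectly. It bounds the distance from a convex average using the smoothness of the outcomes and the $R^2$ of these models.

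Section II contains the main result and its implications. Section III treats discontinuity designs, and Section IV concludes. The longer proofs are in the appendices.

## II. A Weighted Average Interpretation Without Overlap

### A. Leading Example

Let $X$ be uniform on $[-1,1]$ and $d=1\{X>0\}$. Let the untreated outcome be zero and the treatment effect be $X^2+1/10$. For odd $m$,

$$
\tau_m=\frac1{10}-\frac{2}{3m(m+3)}. \tag{2}
$$

To verify this, write $m=2N-1$. On $(0,1)$, the residual from projecting $d$ on the controls is proportional to $1-\sum_{j=1}^N c_jx^{2j-1}$. Its integral against $x^\lambda$ is $I(\lambda)=1/(\lambda+1)-\sum_j c_j/(\lambda+2j)$, which vanishes at $\lambda=1,3,\ldots,2N-1$. Hence

$$
\frac{I(\lambda)}{I(0)}=\frac1{\lambda+1}\prod_{j=1}^N\frac{2j-1-\lambda}{2j-1}\cdot\frac{2j}{2j+\lambda},
$$

and $\tau_m=1/10+I(2)/I(0)$ gives (2).

With a linear control, the estimand is $-1/15$, although all effects are positive. The nonnegative component $X^2$ contributes a negative amount at every degree, so some weights are always negative. Yet $\tau_3\approx0.063$, $\tau_5\approx0.083$, and $\tau_m\to0.1$, the effect at the cutoff. The positive and negative weights increasingly fall on nearby units, whose effects are similar. The next section shows how general this cancellation is.

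### B. Main Result

Let $V_m$ be the polynomials of total degree at most $m$ in $X\in\mathbb R^q$. Let $e(X)=\mathrm P(d=1\mid X)$, and let $p_m(X)$ be the linear projection of $d$ on $V_m$. Write

$$
r_m=d-p_m(X),\qquad \sigma_m^2=\mathrm E(r_m^2).
$$

If $\sigma_m>0$, the Frisch–Waugh theorem gives $\tau_m=\mathrm E(r_my)/\sigma_m^2$.

**Assumption 1.** $X\in[-1,1]^q$ and $\mathrm E(y^2)<\infty$.

**Assumption 2.** $\mathrm E(y\mid X,d)=\mu(X)+d\,\Delta(X)$, where $\mu$ and $\Delta$ have Hölder $C^s([-1,1]^q)$ norms at most $B$, for a noninteger $s>0$.

**Assumption 3 (Contact).** For some $c_0>0$, at least one of the following holds.

(i) $\mathrm E[e(X)(1-e(X))]\ge c_0$.

(ii) There is a box $Q$, meaning an injective affine image of $[-1,1]^k$ with $1\le k\le q$, such that the distribution of $X$ dominates $c_0$ times the uniform distribution on $Q$, and the uniform average of $e$ over $Q$ lies in $[c_0,1-c_0]$.

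Without overlap, the functions in Assumption 2 need not be unique. The results hold for every admissible choice.

Part (i) of Assumption 3 says that there is some overlap. Part (ii) allows none, and it places no restriction outside $Q$. It holds whenever $X$ has a density that is locally bounded below on a connected open set, and $e$ is neither almost everywhere zero nor almost everywhere one on that set. Indeed, if every small box contained only one group, connectedness would force it to be the same group throughout. Boxes of lower dimension accommodate discrete covariates.

I compare $\tau_m$ with

$$
\bar\tau_m=\mathrm E[w_m(X)\Delta(X)],\qquad
w_m(X)=\frac{e(X)[1-e(X)]+[e(X)-p_m(X)]^2}{\sigma_m^2}. \tag{3}
$$

Since $w_m(X)=\mathrm E(r_m^2\mid X)/\sigma_m^2$, these weights are nonnegative and have mean one. The first term in the numerator is the weight of Angrist (1998). The second is the squared error of the linear probability model. When $\sigma_{2m}>0$, define the diagnostic

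$$
\delta_m=\frac1m+\max_{1\le \ell\le m}\ \frac1\ell\log\frac{\sigma^2_{m-\ell}}{\sigma^2_{m+\ell}}, \tag{4}
$$

and let $\mathcal G=\{m\ge2:\delta_m\le(\log m)^2/m\}$. The diagnostic is small if the fit of the linear probability model improves slowly around degree $m$.

**Theorem 1 (Weighted Average Interpretation Without Overlap).** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\sigma_{2m}>0$, then for a constant $C$ depending only on $(q,s)$,*

$$
|\tau_m-\bar\tau_m|\le CB\left(\delta_m+\frac{\delta_m^s}{\sigma_m}\right).
$$

*(b) If $\sigma_{2M}>0$, then for every $t>0$,*

$$
\#\{1\le m\le M:\delta_m>t\}\le\frac{2+8\log(\sigma_0^2/\sigma_{2M}^2)}{t}.
$$

*(c) If Assumption 3 also holds, then $\sigma_m^2\ge c/m$ for all $m\ge1$. All but $O(M/\log M)$ of the first $M$ degrees belong to $\mathcal G$, and for $m\in\mathcal G$,*

$$
|\tau_m-\bar\tau_m|\le CB\left[\frac{(\log m)^2}{m}+\frac{(\log m)^{2s}}{m^{s-1/2}}\right].
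$$

*The constants depend only on $(q,s,c_0)$. In particular, if $s>1/2$, then $\tau_m-\bar\tau_m\to0$ along $\mathcal G$.*

*Proof.* See Appendix A. ∎

The set $\mathcal G$ is the same for all outcomes. The constants depend on the assignment rule only through $c_0$, and the exponents do not depend on the number of covariates.

For intuition, substitute $d=r_m+p_m$ into $\mathrm E(r_my)$ to obtain

$$
\tau_m-\bar\tau_m=\frac{\mathrm E(r_m\mu)}{\sigma_m^2}+\frac{\mathrm E(r_mp_m\Delta)}{\sigma_m^2}. \tag{5}
$$

The first term is small because polynomials approximate $\mu$ faster than they approximate $d$. The second term is the difficulty created by heterogeneity. If $\Delta$ has low degree, multiplication by $\Delta$ moves only the highest-degree components of $p_m$ outside $V_m$. The rest is orthogonal to $r_m$. The second term can therefore be large only if a few degrees near $m$ remove a substantial fraction of the residual variance. This cannot happen often, because under contact that variance cannot fall faster than $1/m$.

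### C. Causal Interpretation

Let $y(0)$ and $y(1)$ be potential outcomes, with $y=y(d)$.

**Assumption 4 (Ignorability in Mean).** $\mathrm E[y(0)\mid X,d]=\mu(X)$ and $\mathrm E[y(1)\mid X,d]=\mu(X)+\Delta(X)$.

If $X$ determines $d$, ignorability is automatic. Assumptions 2 and 4 then say only that mean potential outcomes are smooth. Let $\mathcal S_j$ be the support of $X$ given $d=j$, and call $\mathcal M=\mathcal S_0\cap\mathcal S_1$ the *margin*.

**Corollary 1 (Causal Interpretation).** *Under Assumptions 1–4 with $s>1/2$, along $\mathcal G$,*

$$
\tau_m=\mathrm E\{w_m(X)[y(1)-y(0)]\}+o(1),
$$

*and the total weight outside any neighborhood of $\mathcal M$ tends to zero. Every limit point of $\tau_m$ along $\mathcal G$ lies between $\min_{\mathcal M}\Delta$ and $\max_{\mathcal M}\Delta$.*

*Proof.* The first claim restates Theorem 1. Let $N$ be an open set containing $\mathcal M$. Choose a smooth $\phi\ge0$ that equals one on $\mathcal S_1\setminus N$ and zero on $\mathcal S_0$. The outcome that is identically zero satisfies Assumption 2 with $(\mu,\Delta)=(-\phi,\phi)$. Theorem 1 therefore gives $\mathrm E(w_m\phi)\to0$ along $\mathcal G$. For $\mathcal S_0\setminus N$, exchange the supports and use $(0,\phi)$. It follows that $\mathcal M$ is nonempty, and continuity of $\Delta$ gives the last claim. ∎

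If there is some overlap, $p_m\to e$ in mean square and $\tau_m$ converges to the familiar variance-weighted effect. If there is none, the same regressions compare units on opposite sides of the margin.

### D. Implications of Theorem 1

For a broad class of covariate distributions, Theorem 1 yields a necessary and sufficient condition. Say that $X$ is *piecewise regular* if it has a density, bounded away from zero, with respect to the sum of the uniform distributions on finitely many compact convex sets. The sets may have any dimension, including zero.

**Corollary 2.** *Let $X\in[-1,1]^q$ be piecewise regular and $0<\mathrm P(d=1)<1$. The following are equivalent.*

*(i) $\mathcal M$ is nonempty.*

*(ii) A constant effect is identified when $\mu$ is known only to be infinitely differentiable.*

*(iii) There is a set of degrees of density one along which $\tau_m$ is defined and $\tau_m-\bar\tau_m\to0$ for all infinitely differentiable $\mu$ and $\Delta$.*

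*Proof.* Clearly (iii) implies (ii). If (i) fails, some smooth $\phi$ satisfies $\phi(X)=d$ almost surely. Then $(\mu,\Delta)=(\phi,0)$ and $(0,1)$ are observationally equivalent, so (ii) fails.

Suppose (i). If $e$ is neither almost everywhere zero nor almost everywhere one on some piece, Assumption 3 holds and (iii) follows. Otherwise each $\mathcal S_j$ is a union of pieces, and a treated piece shares a point $x_0$ with an untreated piece.

On a compact convex set $K$, Markov's inequality states that $P\in V_m$ has Lipschitz constant at most $C_Km^2\max_K|P|$ (Wilhelmsen, 1974). Thus $|P|$ is at least half its maximum on a copy of $K$ shrunk by a factor $c/m^2$. Under the uniform distribution on $K$, this gives

$$
\max_K|P|\le Cm^q\|P\|_{L^2(K)}. \tag{6}
$$

Hence $1\le|1-p_m(x_0)|+|p_m(x_0)|\le Cm^q\sigma_m$. By Theorem 1(b), $\mathcal G$ has density one. Theorem 1(a), with $s>q$, gives (iii). ∎

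One might hope that the exceptional degrees are an artifact of the proof. They are not.

**Theorem 2 (Exceptional Degrees).** *There is a design with two covariates and deterministic assignment that satisfies Assumptions 1–4, with $\mu=0$ and $\Delta$ infinitely differentiable and strictly positive, for which $\liminf_m\tau_m<0$.*

*Proof.* See Appendix B. ∎

A researcher can avoid such degrees without looking at outcomes. The ratio in (4) is a ratio of values of $1-R^2$, and parts (a) and (b) of Theorem 1 apply to the empirical distribution. Hats denote sample analogues.

**Corollary 3.** *Suppose that Assumptions 1–3 hold with $s>1/2$ and that $\mathrm{Var}(y\mid X,d)$ is bounded. In a random sample of size $n$, let $\hat m$ minimize $\hat\delta_m$ over $1\le m\le M$, where $M\to\infty$ and $M^{q+1}\log n=o(n)$. If $\hat r_i$ are the treatment residuals at degree $\hat m$, then*

$$
\hat\tau_{\hat m}=\frac{\sum_i\hat r_i^2\Delta(X_i)}{\sum_i\hat r_i^2}
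+O_p\left(\frac{\log M}{M}+\frac{(\log M)^s}{M^{s-1/2}}+\sqrt{\frac Mn}\right).
$$

*Proof.* See Appendix A. ∎

The results also apply to two-stage least squares with a binary instrument. Let the instrument play the role of $d$, and suppose that Assumptions 1–4 hold, with $s>1/2$, for both the first stage and the reduced form. Under exclusion and monotonicity, their effect functions are the complier share $\pi(X)$ and $\pi(X)\mathrm{LATE}(X)$. The two regressions have the same $w_m$ and $\mathcal G$. If $\pi>0$ on $\mathcal M$, Corollary 1 shows that their ratio equals $\mathrm E(w_m\pi\,\mathrm{LATE})/\mathrm E(w_m\pi)+o(1)$ along $\mathcal G$.

### E. Related Work

The variance-weighted interpretation of regression requires a correctly specified propensity score and some overlap (Angrist, 1998; Aronow and Samii, 2016; Goldsmith-Pinkham et al., 2024). Standard series theory for the partially linear model also assumes that the residual variance of treatment does not vanish (Donald and Newey, 1994). Chattopadhyay and Zubizarreta (2023) derive exact weights without these conditions, but the weights can be negative. Theorem 1 is consistent with this and with Blandhol et al. (2022), because it restricts outcomes to be smooth and lets the specification grow. Unlike Słoczyński (2022), it imposes no relationship between outcomes and the fitted propensity score.

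Identification of effects at an assignment boundary is well established (Hahn et al., 2001). The closest general result is due to Narita and Yata (2021), whose estimator covers both stochastic and deterministic algorithms. It controls for a locally averaged propensity score, simulated from a known algorithm, and in the deterministic case their limit theory assumes a smooth boundary. They obtain asymptotic normality, which I do not. Theorem 1 instead concerns the unmodified regression (1) under an unknown rule with no regularity.

Cattaneo et al. (2026) review local methods for boundary designs. They also document the wide use, following Dell (2010), of polynomials in location that are not interacted with treatment. Gelman and Imbens (2019) warn against high-order polynomials in discontinuity designs. Their concerns about noise and coverage are not answered by a result on estimands.

The proofs borrow several ideas from analysis. The near commutation of polynomial projections with multiplication underlies Szegő-type limit theorems, and its link to subexponential growth appears in work on the Nevai condition (Breuer et al., 2010). Section III uses the inscribed ellipse method of Sarantopoulos (1991). The function $\kappa$ below is dual to the norm that Burns et al. (2010) identify with Baran's metric.

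## III. Applications to Discontinuity Designs

### A. The Limiting Weights

For an arbitrary rule, Theorem 1 does not assert that the weights converge. They do converge when the boundary has finite area.

**Assumption 5.** $X$ has a bounded density $f$ on a compact convex set $\Omega$ with nonempty interior, and $f$ is continuous and positive on that interior. Treatment is $d=1\{X\in A\}$, where $0<\mathrm P(X\in A)<1$ and $A$ has finite perimeter in the interior of $\Omega$.

Let $S$ be surface measure on the reduced boundary of $A$ in the interior of $\Omega$, and let $\nu(x)$ be its unit normal. For a piecewise smooth boundary these are the usual objects. The relative isoperimetric inequality ensures that $S\neq0$. Define

$$
\kappa(x,\nu)=\max\{\,b\cdot\nu:\ a,b\in\mathbb R^q,\ \ x+a(\cos t-1)+b\sin t\in\Omega\ \text{ for all }t\,\}. \tag{7}
$$

This is the greatest speed in direction $\nu$ at which an ellipse inside $\Omega$ can pass through $x$. It is concave in $x$ and uniformly Lipschitz in $\nu$. For interior $x$ and unit $\nu$, it is therefore continuous, and it is positive.

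**Theorem 3 (Limiting Weights).** *Under Assumptions 1, 2, and 5 with $s>1/2$, the measures $m\,r_m^2f\,dx$ converge weakly to $\pi^{-1}f(x)\kappa(x,\nu(x))\,dS$. Along the whole sequence of degrees,*

$$
\tau_m\longrightarrow\frac{\int\Delta(x)f(x)\kappa(x,\nu(x))\,dS}{\int f(x)\kappa(x,\nu(x))\,dS}.
$$

*Proof.* See Appendix C. ∎

The limit differs from the density-weighted boundary effect by the factor $\kappa$, which depends on the shape of the entire support. Trimming the sample far from the boundary can thus change the estimand, however flexible the controls.

For $\Omega=[-1,1]^q$, the constraint in (7) separates across coordinates and allows exactly $b_j^2\le1-x_j^2$. Hence

$$
\kappa(x,\nu)=\sum_{j=1}^q|\nu_j|\sqrt{1-x_j^2}. \tag{8}
$$

### B. Group Sizes and Weights

Consider a scalar $X$ with a log-concave density on a bounded interval, $d=1\{X>c\}$, and a linear $\Delta$. Maintain Assumptions 1, 2, and 4 with $s>1/2$. Let $L=\mathrm E(c-X\mid d=0)$ and $R=\mathrm E(X-c\mid d=1)$. Then Theorem 3 gives

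$$
\tau_m\to\Delta(c)=\frac{L}{L+R}\cdot\mathrm{ATT}+\frac{R}{L+R}\cdot\mathrm{ATU}.
$$

Under log-concavity, $L$ is nondecreasing and $R$ is nonincreasing in $c$ (Bagnoli and Bergstrom, 2005). The weight on ATT is therefore nonincreasing in the treated share, and for uniform $X$ it equals the untreated share. This is the weight reversal of Słoczyński (2022), obtained here without linearity in the propensity score. As a group shrinks, its average member moves closer to the margin.

Next, suppose that treatment requires passing two tests with independent uniform scores and pass rates $\rho_1$ and $\rho_2$. By (8), the average effect along the boundary segment set by test $j$ receives weight proportional to $\sqrt{(1-\rho_j)/\rho_j}$. Density weighting would give $1/\rho_j$.

## IV. Conclusion

With bounded covariates, ignorability, and Hölder smoothness above one half, contact between the two groups gives polynomial OLS an approximate causal interpretation at almost every large degree. Neither overlap nor a model of assignment is needed. The effects being averaged are those at the margin, so the estimand need not be close to ATT or to the average treatment effect.

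These results do not justify a particular low degree, and the number of regressors grows like $m^q$. I have not shown that the rates are optimal or that conventional confidence intervals are valid. Inference that is uniform over assignment rules is a natural next question for this estimator.

## Appendix A. Proofs of Theorem 1 and Corollary 3

I use Jackson's theorem in the following form. A function with $C^s([-1,1]^q)$ norm at most $B$ can be approximated uniformly within $C(q,s)B\ell^{-s}$ by an element of $V_\ell$, for every $\ell\ge1$.

Write $D_m(g)=\mathrm E(r_mp_mg)/\sigma_m^2$. Since $\mathrm E(p_m^2)\le1$,

$$
|D_m(g)|\le\|g\|_\infty/\sigma_m. \tag{A1}
$$

**Lemma A1.** *If $g\in V_\ell$ and $\ell\le m$, then*

$$
|D_m(g)|\le\|g\|_\infty\frac{\sigma_{m-\ell}^2-\sigma_{m+\ell}^2}{2\sigma_m^2}.
$$

*Proof.* We have $gp_{m-\ell}\in V_m$ and $g(p_m-p_{m-\ell})\in V_{m+\ell}$. Therefore

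$$
\mathrm E(r_mp_mg)=\mathrm E[r_m(p_m-p_{m-\ell})g]=\mathrm E[(p_{m+\ell}-p_m)(p_m-p_{m-\ell})g].
$$

The two differences have second moments $\sigma_m^2-\sigma_{m+\ell}^2$ and $\sigma_{m-\ell}^2-\sigma_m^2$. Apply $|ab|\le(a^2+b^2)/2$. ∎

**Lemma A2.** *Under Assumption 3, there is $c=c(q,c_0)>0$ such that $\mathrm P(|d-P(X)|>1/4)\ge c/m$ for all $m\ge1$ and $P\in V_m$.*

*Proof.* Under part (i), the probability is at least $\mathrm E\min(e,1-e)\ge c_0$. Assume part (ii).

*Step 1: one angle.* Let $T$ be a real trigonometric polynomial of degree at most $m$. Bernstein's inequality states that $\|T'\|_\infty\le m\|T\|_\infty$. The trigonometric Remez inequality states that if $|T|\le1$ outside a subset of the circle of length at most $h\le\pi/2$, then $\|T\|_\infty\le \exp(4mh)$. See Borwein and Erdélyi (1995, Section 5.1) for both.

If $\theta$ is uniform on the circle and $d$ is any binary variable, I claim that

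$$
\mathrm P(|d-T(\theta)|>1/4)\ge c\,\mathrm{Var}(d)/m. \tag{A2}
$$

If $T$ never enters $[3/4,5/4]$, the event contains $\{d=1\}$. If it never enters $[-1/4,1/4]$, the event contains $\{d=0\}$. In either case (A2) holds.

Otherwise, let $H$ be the set of angles at which $T$ is outside both intervals. The event contains $\{\theta\in H\}$. If $H$ has length at most $1/m$, the two inequalities give $\|T'\|_\infty\le Cm$. Because $T$ must cross $(1/4,3/4)$, the length of $H$ is then at least $1/(2Cm)$. This proves (A2).

*Step 2: the box.* Use affine coordinates in which $Q=[-1,1]^k$, and let $\eta=c_0/(2k)$. Under the uniform distribution on $Q$, each group has mass at least $c_0/2$ in $Q'=[-1+\eta,1-\eta]^k$.

Draw independent $t_j$, uniform on $[1-\eta,1]$, and independent uniform angles $\theta_j$. Set $Z_j=t_j\cos\theta_j$, and assign treatment with probability $e(Z)$. The density of $Z_j$ is

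$$
\frac1{\pi\eta}\int_{1-\eta}^1\frac{1\{|z|<t\}}{\sqrt{t^2-z^2}}\,dt\le\eta^{-1/2}.
$$

The law of $(X,d)$ thus dominates a constant multiple of the law of $(Z,d)$, and it suffices to prove the bound for $Z$.

Condition on $t$. The density of $Z$ is at least $\pi^{-k}$ on $Q'$, so $\mathrm{Var}(d)\ge c(q,c_0)$. The Efron–Stein inequality, applied to $e(Z)$, gives

$$
\mathrm{Var}(d)\le \mathrm E\,\mathrm{Var}(d\mid\theta)+\sum_j\mathrm E\,\mathrm{Var}(e(Z)\mid\theta_{-j})\le\sum_j\mathrm E\,\mathrm{Var}(d\mid\theta_{-j}).
$$

Given $\theta_{-j}$, $P(Z)$ is a trigonometric polynomial of degree at most $m$ in $\theta_j$. Apply (A2) conditionally, and average over $\theta_{-j}$, $j$, and $t$. ∎

**Proof of Theorem 1.** *(a)* Since $r_m$ is orthogonal to $V_m$, Jackson's theorem bounds the first term in (5) by $CBm^{-s}/\sigma_m\le CB\delta_m^s/\sigma_m$. The second term is $D_m(\Delta)$. If $\delta_m\ge1$, (A1) suffices.

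Otherwise, let $2^J$ be the largest power of two not exceeding $1/\delta_m$, so that $2^J\le m$. Taking differences of Jackson approximations, write $\Delta=g_0+\cdots+g_J+h$, where

$$
g_j\in V_{2^j},\qquad\|g_j\|_\infty\le CB2^{-js},\qquad\|h\|_\infty\le CB\delta_m^s.
$$

For $\ell\le2^J$ we have $\ell\delta_m\le1$, so

$$
\frac{\sigma_{m-\ell}^2-\sigma_{m+\ell}^2}{2\sigma_m^2}\le\frac{\exp(\ell\delta_m)-1}{2}\le\ell\delta_m.
$$

Lemma A1 and (A1) yield

$$
|D_m(\Delta)|\le CB\delta_m\sum_{j=0}^J2^{j(1-s)}+\frac{CB\delta_m^s}{\sigma_m}.
$$

As $s\ne1$, the first term is at most $CB(\delta_m+\delta_m^s)$. Since $\sigma_m\le1$, part (a) follows.

*(b)* At most $2/t$ degrees satisfy $1/m>t/2$. Let $a_k=\log(\sigma_{k-1}^2/\sigma_k^2)\ge0$. Any other $m\le M$ with $\delta_m>t$ belongs to an integer interval $I=\{m-\ell+1,\ldots,m+\ell\}\subset\{1,\ldots,2M\}$ for which $\sum_{k\in I}a_k>t|I|/4$. A minimal subfamily of these intervals with the same union covers each integer at most twice. The union thus has at most $(8/t)\sum_{k\le2M}a_k$ elements, and the sum telescopes.

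*(c)* Lemma A2 gives $\sigma_m^2\ge c/m$. If $\sqrt M<m\le M$ and $m\notin\mathcal G$, then $\delta_m>(\log M)^2/(4M)$. By (b), there are $O(M/\log M)$ such degrees. The error bound follows from (a). ∎

**Proof of Corollary 3.** Consider the events $F=\{|d-P(X)|>1/4\}$ with $P\in V_{2M}$. Each is a union of two positivity sets from a linear space of dimension $O(M^q)$. The number $\mathcal N$ of subsets that they can select from $2n$ points therefore satisfies $\log \mathcal N=O(M^q\log n)$. The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states that

$$
\Pr\left[\sup_F\frac{\mathrm P(F)-\hat{\mathrm P}(F)}{\sqrt{\mathrm P(F)}}>t\right]\le4\mathcal N\exp(-nt^2/4).
$$

Take $t^2$ to be a small multiple of $1/M$. By Lemma A2, with probability tending to one, all these events have empirical probability at least $c/M$. Hence $\hat\sigma_{2M}^2\ge c'/M$.

On this event, Theorem 1(b) gives $\hat\delta_{\hat m}\le C\log M/M$. Apply Theorem 1(a) to the empirical distribution, with outcomes $\mu(X_i)+d_i\Delta(X_i)$. This gives the first two error terms. Finally, $\hat m$ depends only on covariates and treatments. Conditionally on them, the contribution of the outcome errors has mean zero and variance at most $C/(n\hat\sigma_{\hat m}^2)\le CM/n$. ∎

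## Appendix B. Proof of Theorem 2

The treated set will be a union of thin strips. Within each, treatment alternates at the highest frequency that a particular specification can fit. All norms and inner products are in $L^2$ with normalized measure.

*Step 1: a pattern on the circle.* Let $\varphi=(\pi/2)1_{(0,\pi)}$, $h=\exp(i\varphi)$, and

$$
a_m(u)=1\{\cos(mu+\varphi(u))>0\}.
$$

The Fourier series of a square wave gives $a_m=\sum_lc_lh^l\exp(ilmu)$, with constant term $1/2$ and $c_{\pm1}=1/\pi$. Since $\varphi$ takes two values, the series converges in $L^2$ uniformly in $m$.

Let $T_m$ truncate a Fourier series at degree $m$, and let $h_-$ be the part of $h$ with nonpositive frequencies. Termwise truncation gives

$$
T_ma_m=\tfrac12+\tfrac2\pi\mathrm{Re}[\exp(imu)h_-]+o(1)\quad\text{in }L^2.
$$

By the Riemann–Lebesgue lemma, for every smooth $\psi$,

$$
\langle a_m-T_ma_m,\ a_m\psi\rangle\to\langle W,\psi\rangle,\qquad W=\tfrac14-\tfrac2{\pi^2}\mathrm{Re}(\bar hh_-). \tag{B1}
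$$

Now $h=1+(i-1)1_{(0,\pi)}$, so

$$
h_-=\frac{1+i}2-\frac{1+i}{\pi}\sum_{k\ge1\text{ odd}}\frac{\exp(-iku)}{k}=-\frac{1+i}{2\pi}\log|\cot(u/2)|+O(1).
$$

Both values of $h$ satisfy $\mathrm{Re}[\bar h(1+i)]=1$. Thus $W=\pi^{-3}\log|\cot(u/2)|+O(1)$, which is integrable and tends to $-\infty$ at $u=\pi$. Fix a smooth periodic $\psi>0$ with $\gamma=\langle W,\psi\rangle<0$.

*Step 2: one strip.* Let $X=(\cos\theta_1,\cos\theta_2)$ for independent uniform angles. Functions of $X$ are the functions of $\theta$ that are invariant under the four sign changes. On them, projection on $V_m$ is the truncation $\Pi_m$ to frequencies $|k_1|+|k_2|\le m$. Write $R_m=I-\Pi_m$.

Use coordinates $\theta=(u+v,u-v)$, with $u$ on the circle and $v\in[0,\pi)$. The characters become $\exp(iju+ilv)$ with $j\equiv l\pmod 2$, and $\Pi_m$ retains those with $\max(|j|,|l|)\le m$. For either parity, the functions $\exp(ilv)$ form an orthonormal basis on $(0,\pi)$. Hence, for a fixed interval $I$,

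$$
R_m[a_m(u)1_I(v)]=(a_m-T_ma_m)(u)\,1_I(v)+o(1)\quad\text{in }L^2. \tag{B2}
$$

At $v=\pi/4$, $X=(\cos(u+\pi/4),\sin(u+\pi/4))$ traces the unit circle. Choose a smooth $\Delta>0$ on the square that equals $\psi(u)$ there. Set $y(0)=0$ and $y(1)=\Delta(X)$.

*Step 3: infinitely many strips.* Fix a small $\eta>0$. Choose disjoint intervals $I_k\subset(\pi/4,\pi/4+\eta)$ whose normalized lengths $\lambda_k$ satisfy $\sum_{j>k}\lambda_j\le\eta\lambda_k$. For degrees $m_k$ to be chosen, let $F_k=a_{m_k}(u)1_{I_k}(v)$, and let $F_k^g$ be its image under sign change $g$. Define

$$
d=\max_{k,g}F_k^g,\qquad d_{<k}=\max_{j<k,\,g}F_j^g.
$$

These are functions of $X$. Assumption 3 holds because both groups have positive probability and $X$ has density at least $\pi^{-2}$.

The function $F_k^g$ is supported on a strip $\{\pm\theta_1\pm\theta_2\in2I_k\}$ of measure $\lambda_k$. Two distinct strips are either disjoint or independent. Moreover, $\Delta(X)=\psi(u)+O(\eta)$ on the support of $F_k$. It follows that

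$$
d=d_{<k}+\sum_gF_k^g+E,\qquad d\Delta=d_{<k}\Delta+\sum_g(F_k\psi)^g+E',
$$

where $\|E\|^2+\|E'\|^2\le C\eta\lambda_k$ for every choice of the degrees.

Fix $m_1,\ldots,m_{k-1}$ and let $m=m_k\to\infty$. Then $R_md_{<k}$ and $R_m(d_{<k}\Delta)$ tend to zero. By (B1) and (B2), $\langle R_mF_k^g,(F_k\psi)^{g'}\rangle$ equals $\gamma\lambda_k+o(1)$ if $g=g'$. If $g\neq g'$, it is $O(\lambda_k^{3/2})+o(1)$ by Cauchy–Schwarz, since the strips meet in measure at most $\lambda_k^2$. Uniformly in the later degrees, therefore,

$$
\mathrm E(r_my)=\langle R_md,R_m(d\Delta)\rangle\le(4\gamma+C\sqrt\eta)\lambda_k+o(1),\qquad\sigma_m^2\le C\lambda_k+o(1).
$$

Take $\eta$ so small that $C\sqrt\eta<|\gamma|$, and choose the $m_k$ successively large. Then $\tau_{m_k}\le-c<0$ for all $k$. ∎

## Appendix C. Proof of Theorem 3

The lower bound on the residual comes from restricting polynomials to ellipses. The upper bound comes from polynomial coordinates that attain the constant in (7).

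I use the following facts about functions of bounded variation (BV) from Ambrosio et al. (2000, Theorems 3.103 and 3.108 and Proposition 3.21). Almost every one-dimensional section of a BV function is BV, with integrable variation, and its jumps are the sections of the jump set, with the same heights. A BV function on the interior of a convex body has a BV extension whose derivative gives no mass to the boundary. I also use the Vitali–Besicovitch covering and differentiation theorems for Radon measures (their Theorems 2.19 and 2.22).

For smooth coordinates $\theta(x)$ near a closed ball $U$, write $J=|\det D\theta|$ and $b_j=\partial x/\partial\theta_j$.

**Lemma C1.** *Let $g$ be a bounded BV function with compact support in the interior of $U$, and suppose that $\theta_j$ ranges within an interval of length $\pi$. View $g$ as a function of $\theta$, extended by zero. Let $\mathcal E_{j,N}(g)$ be the squared $L^2(d\theta)$ error from truncating its $2\pi$-periodic Fourier series in $\theta_j$ at degree $N$. Then*

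$$
N\mathcal E_{j,N}(g)\to\frac1\pi\int[g]^2\,|b_j\cdot\nu_g|\,J\,d\mathcal H^{q-1},
$$

*where the integral is over the jump set, $[g]$ is the jump, and $\nu_g$ is its normal. The same holds for cosine series if $\theta_j\in(0,\pi)$.*

*Proof.* In one dimension, the error is $\pi^{-1}\sum_{k>N}|c_k|^2/k^2$, where $c_k=\int \exp(-ikt)\,dg(t)$. Wiener's theorem states that the Cesàro means of $|c_k|^2$ converge to the sum of the squared atoms of $dg$. Summation by parts shows that $N$ times the error tends to $\pi^{-1}\sum[g]^2$. The error is also at most

$$
C\sup_{|h|\le1/N}\|g(\cdot+h)-g\|_2^2\le C\|g\|_\infty\mathrm{TV}(g)/N.
$$

Dominated convergence thus applies to the sections in $\theta_j$. The area formula turns the integral of their squared jumps into the stated surface integral. For cosine series, use the even extension. ∎

**Lemma C2.** *Fix $x$ in the interior of $\Omega$, a unit vector $\nu$, and $\varepsilon>0$. There are polynomials $g_1,\ldots,g_q$, with $|g_j|\le1$ on $\Omega$, and numbers $\alpha_j>0$ such that $\theta_j=\arccos g_j$ are smooth coordinates near $x$ and*

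$$
\sum_j\alpha_j\deg g_j<1,\qquad\sum_j\frac{|b_j(x)\cdot\nu|}{\alpha_j}\le\kappa(x,\nu)+\varepsilon.
$$

*Proof.* Translate so that $x=0$, and write $\kappa=\kappa(0,\nu)$. The set $\Omega^*=\{v:1+v\cdot z\ge0\text{ for all }z\in\Omega\}$ is compact and contains a neighborhood of zero. Minimizing $1+v\cdot z$ along the ellipse in (7) shows that the ellipse lies in $\Omega$ exactly when

$$
F(a,b)=\max_{v\in\Omega^*}[(v\cdot b)^2+2v\cdot a]\le1.
$$

The function $F$ is convex and coercive, and $F(t^2a,tb)=t^2F(a,b)$. Its minimum subject to $b\cdot\nu=1$ is therefore $\kappa^{-2}$. At a minimizer $(a,b)$, the first-order condition provides finitely many maximizers $v_i$ and weights $\lambda_i>0$, summing to one, such that

$$
\sum_i\lambda_iv_i=0,\qquad\sum_i\lambda_i(v_i\cdot b)v_i=\kappa^{-2}\nu. \tag{C1}
$$

The value of the multiplier follows by taking the inner product with $b$.

Map $\Omega$ into a unit sphere by $\xi_i(z)=\sqrt{\lambda_i(1+v_i\cdot z)}$. Let $\xi^0=\xi(0)$ and $\xi^1_i=\kappa\sqrt{\lambda_i}\,v_i\cdot b$. By (C1), $\xi^0$ and $\xi^1$ are orthonormal, and at $z=0$,

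$$
\nabla(\xi^0\cdot\xi)=0,\qquad\nabla(\xi^1\cdot\xi)=\nu/(2\kappa).
$$

Fix $\eta\in(0,1/q)$. For a large integer $k$ and $l=\lceil\eta k\rceil$, define

$$
H(\xi)=(\xi^0\cdot\xi)^{2l}\,\mathrm{Im}\big[(\xi^0\cdot\xi+\sqrt{-1}\,\xi^1\cdot\xi)^{2k}\big],\qquad h(z)=\frac12\sum_DH(D\xi(z)),
$$

where $D$ ranges over diagonal sign matrices. The sum is even in every $\xi_i$, so $h$ is a polynomial in $z$ of degree at most $k+l$.

All coordinates of $\xi^0$ are positive. Hence $D\xi^0$ and $D'\xi^0$ are parallel only if $D'=\pm D$. There is thus $\beta<1$ such that, for each unit vector $\xi$, at most one pair $\pm D$ has $|\xi^0\cdot D\xi|>\beta$. Since $|H(\xi)|\le(\xi^0\cdot\xi)^{2l}$, we obtain $\max_\Omega|h|\le1+O(\beta^{2l})$.

At zero, the pair $D=\pm I$ contributes value zero and gradient $k\nu/\kappa$. The other terms contribute $O(k\beta^{2l-1})$ to each. Thus $g_1=h/\max(1,\max_\Omega|h|)$ satisfies $g_1(0)\to0$ and $\nabla g_1(0)/k\to\nu/\kappa$ as $k\to\infty$.

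Let $g_2,\ldots,g_q$ be fixed linear forms, bounded by one on $\Omega$, whose gradients span $\nu^\perp$. For large $k$, the $\theta_j$ are coordinates near zero. The identity $\nu=\sum_j(b_j\cdot\nu)\nabla\theta_j$ gives $k|b_1(0)\cdot\nu|\to\kappa$ and $b_j(0)\cdot\nu\to0$ for $j\ge2$.

Set $\alpha_1=(1-q\eta)/(k+l)$ and $\alpha_j=\eta$ for $j\ge2$. The degree condition holds, and the second sum in the lemma tends to $\kappa(1+\eta)/(1-q\eta)$. Choose $\eta$ small and then $k$ large. ∎

**Step 1: upper bound.** Fix $\varepsilon\in(0,1)$. At each Lebesgue point $x$ of $\nu$ with respect to $S$, apply Lemma C2 with direction $\nu(x)$. By continuity, every sufficiently small ball $U$ centered at $x$ satisfies

$$
\sup_U\frac fJ\cdot\sum_j\frac1{\alpha_j}\int_U|b_j\cdot\nu|J\,dS\le\int_Uf(\kappa+2\varepsilon)\,dS. \tag{C2}
$$

By the covering theorem, finitely many disjoint such balls $U_i$, interior to $\Omega$ and with $S(\partial U_i)=0$, cover all but $\varepsilon$ of the mass of $S$. Choose smooth $\chi_i\in[0,1]$, supported in the interior of $U_i$, with $S\{\sum_i\chi_i\ne1\}\le2\varepsilon$.

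Expand $\chi_i1_A$ in a multiple cosine series in the coordinates of $U_i$, and truncate at degree $\lfloor\alpha_jm\rfloor$ in $\theta_j$. The result $P_i$ is a polynomial in $g_1,\ldots,g_q$. It has degree at most $(1-c)m$ in $x$, for some $c>0$, and it is $O(m^q)$ on all of $\Omega$. By Parseval's identity, its squared error in $L^2(d\theta)$ is at most the sum of the $q$ separate truncation errors. Lemma C1 and (C2) give

$$
\limsup_m\ m\int_{U_i}(\chi_i1_A-P_i)^2f\,dx\le\frac1\pi\int_{U_i}f(\kappa+2\varepsilon)\,dS.
$$

Choose a smooth $\zeta_i\in[0,1]$, supported in $U_i$, that equals one on the support of $\chi_i$. By Jackson's theorem, a polynomial $Z_i$ of degree at most $\sqrt m$ approximates it within $O(m^{-q-1})$. For large $m$, $Z_iP_i\in V_m$, and on $\Omega$,

$$
\chi_i1_A-Z_iP_i=\zeta_i(\chi_i1_A-P_i)+O(1/m).
$$

The leading errors have disjoint supports, so their squared norms add.

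It remains to approximate $(1-\sum_i\chi_i)1_A$. Extend $1_A$ to a BV function $\tilde a\in[0,1]$ with $|D\tilde a|(\partial\Omega)=0$. Choose a smooth cutoff $\chi\in[0,1]$ that equals one on $\Omega$, is supported in $(-2,2)^q$, and satisfies $|D\tilde a|(\operatorname{supp}\chi\setminus\Omega)\le\varepsilon$. The squared jumps of $(\chi-\sum_i\chi_i)\tilde a$ integrate to at most $3\varepsilon$. Apply Lemma C1 with $\theta_j=\arccos(x_j/R)$, for a fixed large $R$, and degrees $\lfloor m/q\rfloor$. This gives an element of $V_m$ with mean squared error at most $(C\varepsilon+o(1))/m$, where $C$ does not depend on $\varepsilon$.

Add the approximations, use the triangle inequality, and let $\varepsilon\to0$. We obtain

$$
\limsup_m\ m\sigma_m^2\le\frac1\pi\int f\kappa\,dS. \tag{C3}
$$

**Step 2: lower bound.** By (C3), the measures $m\,r_m^2f\,dx$ on $\Omega$ have bounded mass. Let $\Lambda$ be a weak limit point. Fix a Lebesgue point $x$ of $\nu$ at which the derivative $d\Lambda/dS$ exists.

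Shrink an optimal ellipse in (7) toward $x$, so that it lies in the interior of $\Omega$ and $b\cdot\nu(x)\ge\kappa(x,\nu(x))-\varepsilon>0$. The map

$$
(t,z)\mapsto x+z+a(\cos t-1)+b\sin t,\qquad z\in b^\perp,
$$

defines coordinates near $x$, with $\theta_1=t$ and $b_1(x)=b$. For small $z$, the entire translated ellipse lies in a fixed compact convex subset of the interior. Along it, $p_m$ is a trigonometric polynomial in $t$ of degree at most $m$. By (6), it is uniformly $O(m^q)$.

Let $\chi$ be smooth and supported near $x$. View $\psi=\chi J^{-1/2}$ as a function of $(t,z)$, extended by zero. Truncating its Fourier series in $t$ at degree $\sqrt m$ makes a uniform error smaller than any power of $1/m$. Hence $\psi p_m$ is within $O(1/m)$ of a trigonometric polynomial in $t$ of degree at most $N=\lceil m+\sqrt m\rceil$, and

$$
\left(\int\chi^2r_m^2\,dx\right)^{1/2}\ge\mathcal E_{1,N}(\psi1_A)^{1/2}-O(1/m).
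$$

Lemma C1 now gives

$$
\int\frac{\chi^2}f\,d\Lambda\ge\frac1\pi\int\chi^2|b_1\cdot\nu|\,dS.
$$

Since $\chi$ is arbitrary, differentiation at $x$ yields $d\Lambda/dS\ge f(\kappa-\varepsilon)/\pi$ there. This holds for $S$-almost every $x$ and all small $\varepsilon$, so $\Lambda\ge\pi^{-1}f\kappa\,S$. By (C3), equality holds. The weak convergence follows.

**Step 3: the estimand.** Weak convergence shows that $\bar\tau_m$ has the stated limit and that $m\sigma_m^2$ converges to a positive constant. The first term in (5) is then $O(m^{1/2-s})$. For the second, approximate $\Delta$ by a polynomial of degree $\lfloor\varepsilon m\rfloor$. By (A1), the remainder contributes $O(\varepsilon^{-s}m^{1/2-s})$. Lemma A1 therefore gives

$$
\limsup_m|\tau_m-\bar\tau_m|\le\frac{\|\Delta\|_\infty}2\left(\frac1{1-\varepsilon}-\frac1{1+\varepsilon}\right).
$$

Letting $\varepsilon\to0$ proves the theorem. ∎
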